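# Label-Noise SGD Has No Implicit Regularizer at Finite Step Size and Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with label noise is the standard setting in which SGD provably prefers flat minima: it drifts along the manifold of interpolating solutions and decreases a measure of sharpness. Existing theorems for general models require the ratio of step size to batch size to be small. They leave open what the drift is, and whether it decreases anything, when this ratio is fixed. We answer both questions. For every step size and batch size, we derive the small-noise limit on the whole mean-square stable part of the manifold, with non-asymptotic error bounds. The limit contains a circulation term that earlier approximations omit, and in general it has no implicit regularizer. Two-layer networks can cycle forever, any smooth dynamics can occur, and label noise can carry a model from an arbitrarily flat minimum to the edge of stability. We also give a recalibration of the noise that restores exact gradient flow on the trace of the Hessian.

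## 1 Introduction

An overparameterized model fits its training data in many ways, and the optimizer decides which solution is returned. Understanding this choice is a central problem in learning theory, especially for large step sizes and small batches (Wu et al., 2018; Gess & Heydecker, 2026).

The most complete answers concern SGD with freshly perturbed labels. Blanc et al. (2020) and Li et al. (2022) show that, as the step size $\lambda$ vanishes, this algorithm decreases the trace of the Hessian. Damian et al. (2021) allow a large step size, provided that the batch size $B$ is also large, and obtain a log-determinant penalty. These results support the view that label noise acts as a sharpness regularizer.

In both regimes $\lambda/B$ is small, so the curvature of a minibatch can be replaced by its average. At fixed $\lambda/B$ this replacement fails, however weak the label noise is. To our knowledge, neither the limiting dynamics nor the existence of a regularizer was known in that case.

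We resolve the problem with an idea that Wang, Ding & Huggins (2026) developed for uncertainty quantification: approximate each observation-level loss by a quadratic, and keep the minibatch randomness exact. Table 1 compares the resulting theory with earlier work.

**Table 1.** Analyses of label-noise SGD for general models.

| Approach | Fixed $\lambda$ | Fixed $\lambda/B$ | Predicted motion |
|---|---|---|---|
| Continuous time (Blanc et al., 2020; Li et al., 2022) | ✗ | ✗ | Decreases the Hessian trace |
| Averaged curvature (Damian et al., 2021) | ✓ | ✗ | Decreases a log-determinant |
| Exact minibatch curvature (this work) | ✓ | ✓ | Eq. (6), in general with no regularizer |

We make four contributions.

1. **(major)** We identify the limiting flow for every $\lambda$ and $B$, bound the approximation error, and show that mean-square stability is the threshold for such a limit (Theorem 4.1, Proposition 4.2).
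2. **(major)** We prove that no implicit regularizer exists in general, for any step size and any sampling scheme other than the full batch (Theorems 4.5 and 4.6).
3. **(major)** We give a modification of the label noise that recovers the trace regularizer exactly at finite step size (Theorem 5.1).
4. **(minor)** We extend the limit theorem to momentum (Appendix B).

## 2 Background

### 2.1 Setting

Let $f=(f_1,\dots,f_N):\mathbb R^D\to\mathbb R^N$ collect the predictions on $N$ training inputs, where $2\le N<D$. Given labels $y$, the residual is $r=f-y$ and the loss is $\mathcal L=\|r\|^2/(2N)$.

Minibatches $S_t=(I_{t1},\dots,I_{tB})$ are drawn uniformly, with or without replacement, and independently over $t$. Label-noise SGD is the recursion
$$\theta_t=\theta_{t-1}-\lambda G_t(\theta_{t-1}),\qquad G_t(\theta)=\frac1B\sum_{i=1}^B\big(r_{I_{ti}}(\theta)-\sigma\xi_{ti}\big)\nabla f_{I_{ti}}(\theta).\tag{1}$$
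Two assumptions hold throughout.

- **(A)** The model $f$ is infinitely differentiable.
- **(B)** The $\xi_{ti}$ are i.i.d., bounded and independent of the minibatches, with mean zero and variance one.

Write $J$ for the Jacobian of $f$ and $K=JJ^\top/N$ for the tangent kernel. The set $\Gamma=\{x:r(x)=0,\ K(x)\succ0\}$ is a manifold. Let $P$ be the orthogonal projector onto its tangent space $\ker J$.

On $\Gamma$, the Hessian is $H=J^\top J/N$ and the minibatch Hessian is $H_S=B^{-1}\sum_{n\in S}\nabla f_n\nabla f_n^\top$. The kernel determines all of these matrices up to a common orthogonal transformation.

With $\mathbf e_n$ the standard basis of $\mathbb R^N$, put
$$M_t=\frac NB\sum_i\mathbf e_{I_{ti}}\mathbf e_{I_{ti}}^\top,\qquad \zeta_t=\frac NB\sum_i\xi_{ti}\mathbf e_{I_{ti}}.$$
Then $G_t=J^\top(M_tr-\sigma\zeta_t)/N$. Counting pairs of indices gives
$$\mathbb EM_t=I,\qquad\mathbb E\zeta_t\zeta_t^\top=\tfrac NBI,\qquad\mathbb E[M_tZM_t]=aZ+b\operatorname{Diag}Z,\tag{2}$$
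where $\operatorname{Diag}$ retains the diagonal and
$$(a,b)=\Big(1-\tfrac1B,\ \tfrac NB\Big)\ \text{ with replacement},\qquad(a,b)=\Big(\tfrac{N(B-1)}{B(N-1)},\ \tfrac{N(N-B)}{B(N-1)}\Big)\ \text{ without}.$$
Thus $0\le a\le1$, and $b>0$ except for the full batch.

### 2.2 Implicit Regularization

We fix $\lambda$ and $B$, let $\sigma\to0$, and follow the iterates for order $\sigma^{-2}$ steps. An *implicit regularizer* is a continuous function that strictly decreases along every nonconstant trajectory of the limiting flow.

This definition is deliberately weak. The function may depend on the model, the data, $\lambda$ and $B$, and the flow need not be its gradient flow.

## 3 Proxy Algorithms

Motion along $\Gamma$ is driven by fluctuations normal to $\Gamma$. Existing theories differ in the linear process, or proxy, that they use for these fluctuations.

**Continuous-time proxies.** Blanc et al. (2020) use an Ornstein–Uhlenbeck approximation. Li et al. (2022), building on Katzenberger (1991), obtain a global limit as $\lambda\to0$. In our time units its drift is $-\frac{\lambda^2}{4B}P\nabla\operatorname{tr}H$.

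**Discrete-time proxies.** Damian et al. (2021) use an autoregression with the fixed matrix $I-\lambda H$. They treat $\sigma$ as a constant and take $\lambda\sigma^2/B$ small. Up to scale, their regularizer is the member $\Phi_1$ of the family
$$\Phi_s=-\frac2{s\lambda}\log\det\Big(I-\frac{s\lambda}2K\Big),\qquad\Phi_0=\operatorname{tr}K.\tag{3}$$
Hofmann (2026) computes the finite-step drift of the two-factor model. Damian et al. and Li et al. also give examples in which a specially designed noise covariance causes cycling. For label noise itself, both obtain a regularizer.

**Exact minibatch noise.** Products of the random matrices $I-\lambda H_S$ determine which minima are stable (Wu et al., 2018; Mulayoff & Michaeli, 2024; Chemnitz & Engel, 2024). That literature does not describe the drift among stable minima.

Wang et al. (2026), extending Liu et al. (2021), show that the proxy which retains these matrices has an exactly computable stationary covariance. Their comparison with SGD assumes strong convexity, which fails along $\Gamma$. We use their proxy with a moving base point and supply a different error analysis.

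## 4 A New Limiting Flow for Label-Noise SGD

Fix $x\in\Gamma$ and linearize each $f_n$ at $x$, so that each observation-level loss becomes quadratic. The residual divided by $\sigma$ then follows the proxy
$$\psi_t=A_t\psi_{t-1}+\eta_t,\qquad A_t=I-\lambda KM_t,\quad\eta_t=\lambda K\zeta_t.\tag{4}$$
We call $K$, or $x$, *$p$-stable* if $\mathbb E\|A_t\cdots A_1\|^p\to0$. *Stable* means 2-stable. Equivalently, the operator $\mathcal T(Z)=\mathbb E[A_1ZA_1^\top]$ on symmetric matrices has spectral radius below one.

At a stable point, the stationary covariance of (4) is $R=(I-\mathcal T)^{-1}\mathbb E[\eta_1\eta_1^\top]$. By (2), it is the unique symmetric solution of
$$KR+RK=\lambda K\overline CK,\qquad\overline C=aR+b\operatorname{Diag}R+\tfrac NBI.\tag{5}$$
This is the label-noise counterpart of the covariance equation of Wang et al. (2026). Define
$$V(x)=\mathcal V_x(R),\qquad\mathcal V_x(Z)=-\frac\lambda{N^2}P\sum_{n,m}(ZK^{-1})_{nm}\,\nabla^2f_n\nabla f_m.\tag{6}$$

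**Theorem 4.1.** *Let $\mathcal C\subset\Gamma$ be a compact set of stable points. Then there is $p\in(2,4]$ such that every point of $\mathcal C$ is $p$-stable. For any such $p$ and any $T>0$, there is a constant $C$ with the following property. If $X:[0,T]\to\mathcal C$ solves $\dot X=V(X)$, $\sigma\in(0,1]$ and $d_0=\|\theta_0-X(0)\|$, then*
$$\mathbb E\Big[1\wedge\max_{t\le T/\sigma^2}\|\theta_t-X(\sigma^2t)\|\Big]\le C\big(d_0+\sigma^{1-2/p}\big),$$
$$\max_{t\le T/\sigma^2}\mathbb E\big[1\wedge\|\theta_t-X(\sigma^2t)\|\big]\le C\big(d_0+\sigma^{2-4/p}\big).$$

Individual minibatches may be unstable, in the sense that $\lambda\|H_S\|>2$. When $p=4$ and $d_0\le\sigma$, the second bound is $O(\sigma)$, the size of a single noise step.

The stability requirement is sharp. Call $K$ *connected* if the graph with edges $\{(n,m):K_{nm}\ne0\}$ is connected.

**Proposition 4.2.** *Let $b>0$ and $x\in\Gamma$. Suppose that $K(x)$ is connected and that $\mathcal T$ has spectral radius greater than one. Then there are $\delta>0$, $q<2$ and $C$ such that, for all $0<\sigma\le\delta$, SGD leaves the ball of radius $\delta$ around $x$ in expected time at most $C\sigma^{-q}$.*

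On the time scale $\sigma^{-2}$ this exit is instantaneous. The iterates therefore cannot converge uniformly to a continuous path from $x$.

### 4.1 Stationary Analysis

To interpret $V$, define the antisymmetric matrix $\Omega$ and the vectors $\beta_{nm}$ by
$$\Omega=\frac{RK^{-1}-K^{-1}R}\lambda,\qquad\beta_{nm}=\frac{\nabla^2f_n\nabla f_m-\nabla^2f_m\nabla f_n}N.$$
Up to normalization, $\beta_{nm}$ is the Lie bracket of $\nabla f_n$ and $\nabla f_m$.

**Proposition 4.3.** *At every stable point,*
$$V=-\frac{\lambda^2}{4N}P\sum_{n,m}\big(\overline C_{nm}\nabla K_{nm}+\Omega_{nm}\beta_{nm}\big).\tag{7}$$
*For fixed $K\succ0$, as $s\downarrow0$,*
$$\Omega(sK)=\frac{s\lambda Nb}{2B}\,\Omega_1(K)+O(s^2),\quad\text{where}\quad K\Omega_1+\Omega_1K=[K,\operatorname{Diag}K].\tag{8}$$

The first term of (7) pushes the kernel down, with positive definite weights $\overline C$. We call the second term the *circulation*. In stationarity,
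$$\mathbb E[\psi_{t-1}\psi_t^\top-\psi_t\psi_{t-1}^\top]=\lambda^2K\Omega K,$$
so $\Omega$ measures the signed area swept out by the residuals. The brackets convert this rotation into motion along $\Gamma$, even where the kernel is constant.

Stationary currents in SGD were discussed by Chaudhari & Soatto (2018), and the conversion of area into drift is familiar from homogenization (Friz et al., 2015). The next result says exactly when minibatching makes $\Omega$ nonzero.

Let $g(K)=K(I-a\lambda K/2)^{-1}$. Call $K$ *balanced* if $g(K)_{nn}=g(K)_{mm}$ whenever $K_{nm}\ne0$.

**Proposition 4.4.** *Let $K$ be stable.*

1. *If $b>0$, then $\Omega=0$ if and only if $K$ is balanced. Balanced kernels form a Lebesgue null set.*
2. *If $b\operatorname{Diag}g(K)=\gamma I$ for a scalar $\gamma$, then $\lambda\gamma<2$ and*
$$V=-\frac{\lambda^2}{4B(1-\lambda\gamma/2)}P\nabla\Phi_a.$$

For $B=1$, balance means that any two non-orthogonal gradients $\nabla f_n$ and $\nabla f_m$ have the same length. For the full batch, part 2 recovers the regularizer $\Phi_1$ of Damian et al. (2021). By (8), the circulation enters at order $\lambda^3$, which is also the order at which their drift first differs from the trace drift.

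### 4.2 Nonexistence of a Regularizer

We begin with a standard architecture. For $2\le d\le k$, consider the two-layer network
$$z\mapsto\sum_{j=1}^k\phi(u_j^\top z),\qquad U=(u_1,\dots,u_k)\in\mathbb R^{d\times k},\qquad\phi(s)=s^2/2.$$
Take $N=d(d+1)/2$ inputs $z_1,\dots,z_N$, labelled by a teacher $U_\star$.

**Theorem 4.5.** *Fix any $\lambda>0$ and any sampling scheme with $b>0$. The configurations $(z_1,\dots,z_N,U_\star)$ for which the teacher is stable form a nonempty open set. For almost every such configuration:*

1. *The manifold $\Gamma$ is compact, all of its points are stable, and $\|V\|$ is a positive constant on it. Hence no implicit regularizer exists.*
2. *If $d=k=2$, every trajectory is periodic and covers a connected component of $\Gamma$. These periodic orbits persist for $\phi(s)=s^2/2+\varepsilon s^3$ with small $\varepsilon\ne0$, and the function computed by the network is then nonconstant along them.*

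In part 2, each turn passes through both the flattest and the sharpest solution of the component.

For general smooth models, the sharpness along a path places no restriction on the direction of motion.

**Theorem 4.6.** *Fix any $N\ge2$, any $\lambda>0$ and any sampling scheme with $b>0$. Let $\mathcal X\subset\mathbb R^k$ be compact. On a neighborhood of $\mathcal X$, let $v$ be a smooth vector field and let $K_\star$ be a smooth field of stable, unbalanced kernels. Then there is a smooth model $f(x,w)=y+F(x)w$ such that*
$$K(x,0)=K_\star(x)\quad\text{and}\quad V(x,0)=(v(x),0)\qquad\text{for all }x\in\mathcal X.$$

For example, label-noise SGD on two training examples can follow the Lorenz system.

**Corollary 4.7.** *Fix $N$, $\lambda$ and the sampling scheme as in Theorem 4.6.*

1. *Let $K_0=\begin{pmatrix}2&1\\1&1\end{pmatrix}\oplus I_{N-2}$, and let $s_\star\in(0,\infty)$ be the first $s$ at which $sK_0$ is not stable. For any $0<s_0<s_1<s_\star$, some model has a trajectory along which the kernel is $sK_0$, with $s$ increasing from $s_0$ to $s_1$.*
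2. *A continuously differentiable function of the kernel that is nonincreasing along the flow of every model is locally constant on the stable kernels.*

In part 1, label noise multiplies every eigenvalue of every minibatch Hessian by $s_1/s_0$.

### 4.3 SGD with Momentum

Theorem 4.1 also holds for heavy-ball momentum, with $R$ replaced by the covariance of the corresponding proxy. Appendix B gives the statement and proof.

## 5 A Procedure for Calibrated Label Noise

Wang et al. (2026) solve their covariance equation for the step size that produces a desired covariance. We solve ours for the label noise. By (6), the trace regularizer is recovered when $R$ is proportional to $K$, and this can be arranged one minibatch at a time. Similar corrections to the injected noise are used in Langevin sampling (Vollmer et al., 2016).

**Algorithm 1: SGD with calibrated label noise.** At iteration $t$:

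1. Draw a minibatch $S$. Let $J_S\in\mathbb R^{B\times D}$ have rows $\nabla f_n(\theta_{t-1})^\top$ for $n\in S$.
2. Form $K_S=J_SJ_S^\top/B$.
3. Apply (1) with the vector $\xi_t$ replaced by $(I-\lambda K_S/2)_+^{1/2}\xi_t$, where $(\cdot)_+$ sets negative eigenvalues to zero.

**Theorem 5.1.** *Let $\mathcal C\subset\Gamma$ be compact, and suppose that $\lambda\|H_S\|<2$ on $\mathcal C$ for every minibatch $S$. Then Algorithm 1 satisfies the bounds of Theorem 4.1 with $p=4$ and*
$$V=-\frac{\lambda^2}{4B}P\nabla\operatorname{tr}H.$$

Given the per-example gradients, the extra cost is $O(B^2D+B^3)$ per step. For $B=1$, the algorithm just multiplies the noise by $(1-\lambda\|\nabla f_n\|^2/2)^{1/2}$.

## 6 Conclusion

At fixed step size and batch size, weak label noise moves SGD along an explicit flow determined by the exact minibatch covariance. This flow is a gradient flow for the full batch and in the small-step limit. In general it has no regularizer and can increase sharpness. When every minibatch step is stable, calibrating the noise restores the preference for flat minima.

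Our results concern the square loss and small $\sigma$, and we have not tracked how the constants depend on dimension. Theorem 4.6 uses constructed models, so it does not measure the size of the circulation in trained deep networks. We also do not describe the motion after the flow reaches the stability boundary.

## Appendix A: Proofs from Main Text

Write $\Pi_j=A_j\cdots A_1$ and $\Pi_0=I$. Let $\mathbb E_t$ denote expectation given the first $t$ steps. Constants $c,C>0$ may change from line to line and never depend on $\sigma$.

**Lemma A.1.**

1. *A kernel is stable if and only if $\mathcal T$ has spectral radius below one. In that case $\lambda\|K\|<2$.*
2. *Suppose every kernel in a compact set is $p$-stable. Then there is $j$ such that $\mathbb E\|\Pi_j\|^{p'}\le1/2$ on a neighborhood of the set, for all $p'$ near $p$. These kernels are $p'$-stable.*
3. *If $\lambda\|K^{1/2}MK^{1/2}\|<2$ for every possible value $M$ of $M_t$, then $K$ is $p$-stable for all $p\ge2$. The norm in this condition equals $\|H_S\|$.*

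*Proof.* (1) We have $\operatorname{tr}\mathcal T^j(I)=\mathbb E\|\Pi_j\|_F^2$ and $\pm\mathcal T^j(Z)\preceq\|Z\|\mathcal T^j(I)$, which gives the equivalence. Stability also forces $\mathbb E\Pi_j=(I-\lambda K)^j\to0$.

(2) The quantity $\mathbb E\|\Pi_j\|^p$ is submultiplicative in $j$ and continuous in $(K,p)$. Cover the set by finitely many open sets, on each of which it is below $1/4$ for some $j$. Take a common multiple of these values of $j$ and use continuity in $p$. Submultiplicativity gives the last claim.

(3) The matrix $A_t$ is conjugate by $K^{1/2}$ to $I-\lambda Z_t$, where $Z_t=K^{1/2}M_tK^{1/2}$. For some $c>0$ we have $(I-\lambda Z_t)^2\preceq I-cZ_t$. Since $\mathbb EZ_t=K\succ0$, the products of these matrices tend to zero in mean square. They have norm at most one, so all higher moments tend to zero too. Finally, $Z_t$ and $H_{S_t}=J^\top M_tJ/N$ have the same nonzero eigenvalues. ∎

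### A.1 Proof of Theorem 4.1

The existence of $p$ follows from Lemma A.1.

Choose a compact neighborhood $\mathcal N$ of $\mathcal C$ in $\mathbb R^D$ on which the nearest-point projection $\pi$ onto $\Gamma$ is smooth and takes $p$-stable values. Put $J^+=J^\top K^{-1}/N$. After shrinking $\mathcal N$, Taylor's theorem shows that $\|\theta-\pi(\theta)\|$ and $\|r(\theta)\|$ are comparable on $\mathcal N$, and that
$$\theta-\pi(\theta)=J^+(\pi(\theta))\,r(\theta)+O(\|r(\theta)\|^2).\tag{9}$$

Set $x_t=\pi(\theta_t)$, $u_t=r(\theta_t)$ and $\varrho_t=\|u_t\|+\sigma$. For a small $\delta$, fixed in Step 2, let
$$\tau=\min\{t:\|u_t\|>\delta\ \text{ or }\ \operatorname{dist}(x_t,\mathcal C)>\delta\}.$$
We may assume that $\sigma$ and $d_0$ are small relative to $\delta$, since otherwise the claims hold by enlarging $C$. Before time $\tau$, the iterate is within $O(\delta)$ of $\mathcal C$ and its next step is $O(\delta)$. By induction, $\theta_t\in\mathcal N$ for all $t\le\tau$.

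**Step 1: One-step expansions.** We show that, for $t<\tau$,
$$\begin{aligned}u_{t+1}&=A_{t+1}(x_t)u_t+\sigma\eta_{t+1}(x_t)+O(\varrho_t^2),\\ x_{t+1}-x_t&=O(\varrho_t^2),\\ \mathbb E_t[x_{t+1}-x_t]&=\mathcal V_{x_t}(u_tu_t^\top)+O(\varrho_t^3).\end{aligned}\tag{10}$$
The implied constants are deterministic and independent of $\delta$.

The step is
$$\Delta=\theta_{t+1}-\theta_t=-\tfrac\lambda NJ(x_t)^\top(M_{t+1}u_t-\sigma\zeta_{t+1})+O(\varrho_t^2).$$
Taylor expansion of $r$ gives the first line of (10). Since $PJ^\top=0$, we also have $P(x_t)\Delta=O(\varrho_t^2)$.

Let $w=x_{t+1}-x_t$ and $\nu_t=\theta_t-x_t$, so that $\Delta=w+\nu_{t+1}-\nu_t$. Both $w$ and $\nu_{t+1}$ are $O(\varrho_t)$. Now apply $P(x_t)$ to the three terms:

- $P(x_t)\nu_t=0$.
- $P(x_t)\nu_{t+1}=(P(x_t)-P(x_{t+1}))\nu_{t+1}=O(\|w\|\varrho_t)$.
- $P(x_t)w=w+O(\|w\|^2)$, because $0=r(x_{t+1})=J(x_t)w+O(\|w\|^2)$.

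Hence $w=P(x_t)\Delta+O(\|w\|\varrho_t)$. This gives first $w=O(\varrho_t^2)$ and then $w=P(x_t)\Delta+O(\varrho_t^3)$. Finally,
$$\mathbb E_t[P(x_t)\Delta]=-\frac\lambda NP(x_t)\sum_nu_{t,n}\nabla f_n(\theta_t)=-\frac\lambda NP(x_t)\sum_nu_{t,n}\nabla^2f_n(x_t)(\theta_t-x_t)+O(\varrho_t^3).\tag{11}$$
Substituting (9) proves the last line of (10).

The remaining steps use only the following facts: the expansions (10); $p$-stability; the bound $\|\theta_t-x_t\|\le C\varrho_t$; the identity $\mathbb E[\eta_t\mid A_t]=0$; and the boundedness and Lipschitz continuity in $x$ of $A_t$, $\eta_t$ and $\mathcal V_x$.

**Step 2: Moments of the residual.** Choose $j$ such that $\mathbb E\|\Pi_j(x)\|^p\le1/2$ on $\pi(\mathcal N)$, and define
$$h(x,u)=\sum_{i=0}^{j-1}\mathbb E\|\Pi_i(x)u\|^p.$$
Then $\|u\|^p\le h(x,u)\le C\|u\|^p$. Telescoping gives
$$\mathbb Eh(x,A_1(x)u)\le h(x,u)-\tfrac12\|u\|^p.$$
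By (10) and the mean value theorem, for $t<\tau$,
$$\mathbb E_th(x_{t+1},u_{t+1})\le h(x_t,u_t)-\tfrac12\|u_t\|^p+C\varrho_t^{p-1}(\sigma+\varrho_t^2).$$
Here $\varrho_t\le2\delta$. For small $\delta$, Young's inequality bounds the last term by $\frac14\|u_t\|^p+C\sigma^p$. The right-hand side is then at most $(1-c)h(x_t,u_t)+C\sigma^p$.

Multiply by $1_{\{t<\tau\}}=1_{\{t+1\le\tau\}}$, take expectations and iterate. This gives
$$\big(\mathbb E[\varrho_t^p1_{\{t\le\tau\}}]\big)^{1/p}\le C(e^{-ct}d_0+\sigma).\tag{12}$$
Let $t_\ast=\lfloor T/\sigma^2\rfloor$ and $\epsilon=d_0+\sigma^{1-2/p}$. By (12) and Jensen's inequality,
$$\mathbb E\sum_{t\le t_\ast\wedge\tau}\varrho_t^q\le C(d_0^q+\sigma^{q-2})\qquad(2\le q\le p).\tag{13}$$
In particular, $\mathbb E\max_{t\le t_\ast\wedge\tau}\varrho_t^p\le C\epsilon^p$.

**Step 3: Averaging.** We use the perturbed test function method (Kushner, 1984). The perturbation is explicit because the second moments of the proxy obey a closed recursion. Put
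$$\chi_x=\mathcal V_x\circ(I-\mathcal T_x)^{-1},\qquad Y_t=x_t+\chi_{x_t}(u_tu_t^\top).$$
The map $\chi_x$ is Lipschitz in $x$, and it satisfies
$$\chi_x\circ\mathcal T_x=\chi_x-\mathcal V_x,\qquad\chi_x\big(\mathbb E[\eta_1(x)\eta_1(x)^\top]\big)=V(x).$$
By (10), with the proxy evaluated at $x_t$,
$$\mathbb E_t[u_{t+1}u_{t+1}^\top]=\mathcal T_{x_t}(u_tu_t^\top)+\sigma^2\mathbb E_t[\eta_{t+1}\eta_{t+1}^\top]+O(\varrho_t^3).$$
The terms $\mathcal V_{x_t}(u_tu_t^\top)$ therefore cancel in $\mathbb E_t[Y_{t+1}-Y_t]$. For $t<\tau$ we obtain
$$Y_{t+1}-Y_t=\sigma^2V(x_t)+D_{t+1}+O(\varrho_t^3),\tag{14}$$
where $D_{t+1}$ is a martingale difference with $\|D_{t+1}\|\le C\varrho_t^2$.

Since $1<p/2\le2$, the Burkholder–Davis–Gundy inequality and (13) give
$$\mathbb E\max_{t\le t_\ast\wedge\tau}\Big\|\sum_{i=1}^tD_i\Big\|^{p/2}\le C\,\mathbb E\sum_{t<t_\ast\wedge\tau}\varrho_t^p\le C\epsilon^p.$$
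So this maximum has mean at most $C\epsilon^2$. The same bound holds for $\max_{t\le t_\ast\wedge\tau}\|Y_t-x_t\|$, by Step 2.

For the cubic remainders, apply (13) with $q=\min(p,3)$. Because $q-2\ge2-4/p$, their sum also has mean at most $C\epsilon^2$.

**Step 4: Comparison with the flow.** The field $V$ is Lipschitz on $\pi(\mathcal N)$, and
$$X(\sigma^2(t+1))-X(\sigma^2t)=\sigma^2V(X(\sigma^2t))+O(\sigma^4).$$
Subtract this from (14), sum over $t$, and apply the discrete Grönwall inequality pathwise. The result is
$$\mathbb E\max_{t\le t_\ast\wedge\tau}\|x_t-X(\sigma^2t)\|\le C(d_0+\epsilon^2)\le C(d_0+\sigma^{2-4/p}).$$
If $\tau\le t_\ast$, then either this maximum or $\max_{t\le\tau}\varrho_t$ exceeds $\delta$. Markov's inequality gives
$$\Pr(\tau\le t_\ast)\le C(d_0+\sigma^{2-4/p}).$$
On the complementary event, $\|\theta_t-x_t\|\le C\varrho_t$ for all $t\le t_\ast$. The first claim now follows from the maximal bound after (13), and the second from (12). ∎

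### A.2 Proof of Proposition 4.2

We use a homogeneous Lyapunov function, as in Baxendale & Stroock (1988) and Chemnitz & Engel (2024). The proxy is frozen at $x$.

First, the possible values of $A_1$ have no common invariant subspace other than $0$ and $\mathbb R^N$. By (2), the diagonal of $M_1$ has second-moment matrix $a\mathbf 1\mathbf 1^\top+bI\succ0$. So the values of $M_1$ span the diagonal matrices, and a common invariant subspace is preserved by every $K\mathbf e_n\mathbf e_n^\top$. If it is nonzero, it contains some column $K\mathbf e_n$. By connectedness it then contains every column.

The adjoint $Q\mapsto\mathbb E[A_1^\top QA_1]$ of $\mathcal T$ preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, it has a nonzero eigenmatrix $Q\succeq0$ whose eigenvalue is the spectral radius $\rho>1$. The kernel of $Q$ is a common invariant subspace, so $Q\succ0$.

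Thus $\mathbb E\|A_1u\|_Q^2=\rho\|u\|_Q^2$. By compactness of the unit sphere, there is $q\in(1,2)$ such that $h(u)=\|u\|_Q^q$ satisfies $\mathbb Eh(A_1u)>h(u)$ for all $u\ne0$.

The function $(u,\sigma)\mapsto\mathbb Eh(A_1u+\sigma\eta_1)-h(u)$ is continuous and homogeneous of degree $q$. It is positive for $u\ne0$ by the conditional Jensen inequality. It is also positive for $u=0$ and $\sigma>0$. Hence it is at least $c(\|u\|+\sigma)^q$.

Inside the ball, the true residual satisfies
$$u_{t+1}=A_{t+1}u_t+\sigma\eta_{t+1}+O\big(\delta(\|u_t\|+\sigma)\big).$$
For small $\delta$, it follows that $\mathbb E_th(u_{t+1})\ge h(u_t)+c\sigma^q/2$. Since $h(u_t)$ is bounded up to and including the exit time, optional stopping proves the claim. ∎

### A.3 Proof of Proposition 4.3

Multiplying (5) by $K^{-1}$ on both sides gives $RK^{-1}+K^{-1}R=\lambda\overline C$. Therefore
$$RK^{-1}=\tfrac\lambda2(\overline C+\Omega),\qquad K\Omega+\Omega K=[K,\overline C].\tag{15}$$
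Insert the first identity into (6), and use $N\nabla K_{nm}=\nabla^2f_n\nabla f_m+\nabla^2f_m\nabla f_n$. This proves (7).

For small $s$, the kernel $sK$ is stable by Lemma A.1, and (5) becomes $KR+RK=s\lambda K\overline CK$. The operator $Z\mapsto KZ+ZK$ is invertible, so $R=\frac{s\lambda N}{2B}K+O(s^2)$. It follows that
$$[K,\overline C]=\frac{s\lambda Nb}{2B}[K,\operatorname{Diag}K]+O(s^2).$$
The second identity in (15) now gives (8). ∎

### A.4 Proof of Proposition 4.4

Since $a\le1$ and $\lambda\|K\|<2$, the matrix $g=g(K)$ is positive definite. A diagonal matrix commutes with $K$ exactly when its $n$th and $m$th entries agree whenever $K_{nm}\ne0$.

Suppose $b>0$ and $\Omega=0$, so that $R$ commutes with $K$. By (15), the positive diagonal matrix $W=b\operatorname{Diag}R+\frac NBI$ satisfies
$$W=\overline C-aR=\tfrac2\lambda Rg^{-1}.$$
It therefore commutes with $K$. If $K_{nm}\ne0$, then $W_{nn}=W_{mm}$, and hence $R_{nn}=R_{mm}$. From $R=\frac\lambda2Wg$ we conclude that $g_{nn}=g_{mm}$.

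Conversely, suppose that $K$ is balanced or that $b=0$. Then $\mathcal D=I-\frac{b\lambda}2\operatorname{Diag}g$ commutes with $K$. For any diagonal $W'$ that commutes with $K$, the symmetric matrix $R'=\frac\lambda2W'g$ satisfies
$$KR'+R'K-\lambda K(aR'+b\operatorname{Diag}R')K=\lambda K\mathcal DW'K.$$
The left-hand side is $(I-\mathcal T)R'/\lambda$, and $I-\mathcal T$ is injective. Taking $W'$ to be the projector onto $\ker\mathcal D$ shows that $\mathcal D$ is invertible. Taking $W'=\frac NB\mathcal D^{-1}$ then solves (5). Thus
$$\Omega=0,\qquad\overline C=\tfrac NB\mathcal D^{-1}(I-a\lambda K/2)^{-1}.$$
Moreover $\mathcal D\succ0$, because $R$ and $g$ have positive diagonals. Part 2 follows from (7) and the identity $d\Phi_a=\operatorname{tr}[(I-a\lambda K/2)^{-1}dK]$.

Finally, balanced kernels are zeros of the rational function $K_{12}(g_{11}-g_{22})$. This function is not identically zero, since $g=K+O(\|K\|^2)$. Its zero set is therefore null. ∎

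### A.5 Proof of Theorem 4.5

Put $Z_n=z_nz_n^\top$. Then
$$f_n(U)=\tfrac12\langle Z_n,UU^\top\rangle,\qquad\nabla f_n=Z_nU,\qquad\beta_{nm}=\tfrac1N[Z_n,Z_m]U.$$
For almost every configuration, the $Z_n$ form a basis of the symmetric matrices and $U_\star$ has rank $d$. In that case $K\succ0$ and
$$\Gamma=\{U:UU^\top=U_\star U_\star^\top\}=\{U_\star Q:Q\in\mathrm O(k)\}.$$
The isometries $U\mapsto UQ$ preserve $f$. So $K$ and $\|V\|$ are constant on the compact manifold $\Gamma$. By Lemma A.1, stability is an open condition and holds after the inputs are scaled down sufficiently.

On the stable configurations, $V(U_\star)$ is a rational function of the inputs and the teacher. To prove that it is nonzero almost everywhere, it suffices to find one stable configuration where it is nonzero.

Take $U_\star=(I_d,0)$, so that $K=\widetilde K/N$ with $\widetilde K_{nm}=(z_n^\top z_m)^2$. The first term of (7) vanishes because $K$ is constant on $\Gamma$. Each $\beta_{nm}$ is tangent because $[Z_n,Z_m]$ is antisymmetric. Scale all inputs by $s^{1/4}$ and apply (8). Since $\Omega_1$ is homogeneous of degree one, it is enough to find inputs with
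$$\sum_{n<m}\Omega_1(\widetilde K)_{nm}[Z_n,Z_m]\ne0.\tag{16}$$

*The case $d=2$.* Let $z_1=(1,0)$, $z_2=(0,\sqrt2)$ and $z_3=(1,1)$. Then
$$\widetilde K=\begin{pmatrix}1&0&1\\0&4&2\\1&2&4\end{pmatrix}.$$
Write $o_{nm}=\Omega_1(\widetilde K)_{nm}$. The equation in (8) reads
$$5o_{12}+2o_{13}-o_{23}=0,\qquad2o_{12}+5o_{13}=3,\qquad-o_{12}+8o_{23}=0.$$
Its solution is $(o_{12},o_{13},o_{23})=(-48,117,-6)/163$. With $\Theta=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, we have
$$[Z_1,Z_2]=0,\qquad[Z_1,Z_3]=\Theta,\qquad[Z_2,Z_3]=-2\Theta.$$
The sum in (16) is therefore $\frac{129}{163}\Theta\ne0$.

*The case $d>2$.* Place these three inputs in the first two coordinates. Add inputs so that the $Z_n$ form a basis, and multiply the added inputs by a factor tending to zero.

In an eigenbasis of $\widetilde K$ with eigenvalues $k_i>0$, the matrix $\Omega_1$ is obtained from $\operatorname{Diag}\widetilde K$ by multiplying entry $(i,j)$ by $(k_i-k_j)/(k_i+k_j)$. So $\Omega_1$ stays bounded. The leading $3\times3$ block of any limit point solves the system above, and all other commutators tend to zero. The sum in (16) thus converges to $\frac{129}{163}\Theta\oplus0$, and (16) holds for a small enough factor.

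We have shown that $V$ has no zero on $\Gamma$. A continuous function attains its minimum on $\Gamma$ and cannot decrease along the trajectory that starts there. This proves part 1.

For $d=k=2$, the manifold $\Gamma$ consists of two circles. A nowhere vanishing field on a circle has a single orbit, which is periodic.

Now perturb the activation, keeping the labels fixed. By the implicit function theorem, each circle persists as a nearby closed curve of interpolating solutions. By continuity, the curve remains stable and $V$ has no zero on it.

Each unperturbed circle contains a pair $\pm U$. The cubic form $\sum_j(u_j^\top z)^3$ is nonzero, since $u_1$ and $u_2$ are independent, and it changes sign between $U$ and $-U$. The perturbed curve passes near both points, so the cubic part of the network function is nonconstant along it. ∎

### A.6 Proof of Theorem 4.6 and Corollary 4.7

We seek $F=\sqrt N K_\star^{1/2}\Xi$, where $\Xi(x)$ has $N$ orthonormal rows. At $w=0$ the Jacobian is $(0,F)$, so the kernel is $K_\star$.

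At such a point, $\nabla^2f_n\nabla f_m$ has $x_j$-component $(\partial_jF\,F^\top)_{nm}$ and zero $w$-component. It is therefore tangent to $\Gamma$. The matrices $\mathcal A_j=\partial_j\Xi\,\Xi^\top$ are antisymmetric, and
$$\partial_jF\,F^\top=N(\partial_jK_\star^{1/2})K_\star^{1/2}+NK_\star^{1/2}\mathcal A_jK_\star^{1/2}.$$
By (6) and (15), the $w$-component of $V$ is zero and its $x_j$-component is
$$v_j^0-\frac{\lambda^2}{2N}\langle\widetilde\Omega,\mathcal A_j\rangle,\qquad\widetilde\Omega=K_\star^{1/2}\,\Omega(K_\star)\,K_\star^{1/2}.$$
Here $v_j^0=-\frac\lambda N\langle RK_\star^{-1},(\partial_jK_\star^{1/2})K_\star^{1/2}\rangle$ does not depend on $\Xi$. By Proposition 4.4, $\widetilde\Omega\ne0$. So it suffices to arrange that
$$\mathcal A_j=\frac{2N(v_j^0-v_j)}{\lambda^2\|\widetilde\Omega\|_F^2}\,\widetilde\Omega.\tag{17}$$

We do this with an explicit version of the construction of Narasimhan & Ramanan (1961). Let $\Theta_1,\dots,\Theta_L$ be a basis of the antisymmetric matrices. Write the right-hand side of (17) as $\sum_lc_{jl}(x)\Theta_l$. Choose $\omega>kL\sup|c_{jl}|$, where the supremum is over all indices and a compact neighborhood of $\mathcal X$.

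Let $\Xi$ be the row of $2kL$ blocks
$$\alpha_{jl}^\pm(x)\exp(\pm\omega x_j\Theta_l),\qquad\alpha_{jl}^\pm=\Big(\frac1{2kL}\pm\frac{c_{jl}}{2\omega}\Big)^{1/2}.$$
The squared amplitudes sum to one. Hence $\Xi\Xi^\top=I$, and the derivatives of the amplitudes cancel in $\partial_j\Xi\,\Xi^\top$. What remains is
$$\partial_j\Xi\,\Xi^\top=\sum_l\omega\big[(\alpha_{jl}^+)^2-(\alpha_{jl}^-)^2\big]\Theta_l=\sum_lc_{jl}\Theta_l,$$
which is (17). A smooth cutoff equal to one near $\mathcal X$ extends $F$ to $\mathbb R^k$. This proves the theorem.

For part 1 of the corollary, Lemma A.1 gives $0<s_\star<\infty$. On the two eigenvalues of the leading block of $sK_0$, the increasing function $g$ agrees with an affine function of positive slope. Hence $g(sK_0)_{11}>g(sK_0)_{22}$, and $sK_0$ is unbalanced. Apply the theorem with $\mathcal X=[s_0,s_1]$, $K_\star(x)=xK_0$ and $v=1$.

For part 2, suppose that the function $\Phi$ has a nonzero derivative at some stable kernel. Unbalanced kernels are open and dense among the stable ones. So $d\Phi(K)Z>0$ for some stable unbalanced $K$ and some symmetric $Z$. Apply the theorem to $K_\star(x)=K+xZ$ and $v=1$ on a short interval. Then $\Phi$ increases along the flow. ∎

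### A.7 Proof of Theorem 5.1

By Lemma A.1, every point of $\mathcal C$ is 4-stable. Since $\|K_S\|=\|H_S\|$, the square root in Algorithm 1 is smooth near $\mathcal C$. The noise is still centered given the minibatch. Step 1 of Section A.1 therefore holds with the same $A_t$ and $\mathcal V_x$, and with
$$\eta=\tfrac\lambda BJJ_S^\top(I-\lambda K_S/2)^{1/2}\xi.$$
Using $H_S=J_S^\top J_S/B$ and $AJ=J(I-\lambda H_S)$, we find
$$\mathbb E[\eta\eta^\top\mid S]=\frac{\lambda^2}BJ\Big(H_S-\frac\lambda2H_S^2\Big)J^\top=\frac{\lambda N}{2B}\big(K-AKA^\top\big).$$
So the stationary covariance is $R=\frac{\lambda N}{2B}K$. By (6), $\mathcal V_x(R)=-\frac{\lambda^2}{4B}P\nabla\operatorname{tr}K$, and $\operatorname{tr}K=\operatorname{tr}H$ on $\Gamma$. Steps 2–4 apply unchanged. ∎

## Appendix B: SGD with Momentum

For $\kappa\in[0,1)$ and $m_0=0$, consider
$$m_t=\kappa m_{t-1}+G_t(\theta_{t-1}),\qquad\theta_t=\theta_{t-1}-\lambda m_t.$$
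The corresponding proxy is
$$\mu_t=\kappa\mu_{t-1}+K(M_t\psi_{t-1}-\zeta_t),\qquad\psi_t=\psi_{t-1}-\lambda\mu_t.\tag{18}$$
Define $p$-stability using the $2N\times2N$ transition matrices of (18). Let $R_\kappa$ be the stationary covariance of $\psi_t$.

**Theorem B.1.** *With this notion of stability, Theorem 4.1 holds for SGD with momentum, with drift $V_\kappa(x)=\mathcal V_x(R_\kappa)/(1-\kappa)$. For the full batch,*
$$V_\kappa=-\frac{\lambda^2}{4N(1-\kappa)^2}P\nabla\Phi_{1/(1+\kappa)}.$$

The full-batch regularizer agrees with the one that Damian et al. (2021) derive by a local coupling.

*Proof.* Let $\gamma=\lambda\kappa/(1-\kappa)$ and $\tilde\theta_t=\theta_t-\gamma m_t$. Then
$$\tilde\theta_{t+1}-\tilde\theta_t=-\frac\lambda{1-\kappa}G_{t+1}(\theta_t).$$
Redefine
$$x_t=\pi(\tilde\theta_t),\qquad u_t=\big(r(\theta_t),\ J(x_t)m_t,\ P(x_t)m_t\big).$$
Each of $m_t$, $\theta_t-x_t$ and $\tilde\theta_t-x_t$ is $O(\|u_t\|)$, so the localization in Section A.1 remains valid. The projection argument of Step 1, applied to $\tilde\theta_t$, gives
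$$x_{t+1}-x_t=-\frac\lambda{1-\kappa}P(x_t)G_{t+1}(\theta_t)+O(\varrho_t^3)=O(\varrho_t^2).$$

Up to $O(\varrho_t^2)$, the first two blocks of $u_t$ follow (18) with noise $\sigma\zeta_t$, and the third block is multiplied by $\kappa$. This enlarged linear system is $p$-stable exactly when (18) is. The equivalence in Lemma A.1(1), and Lemma A.1(2), hold for it with the same proofs. Its stationary covariance vanishes on the third block.

In (11), the factor $u_{t,n}$ is now $r_n(\theta_t)$, and we substitute
$$\theta_t-x_t=J^+r(\theta_t)+\gamma Pm_t+O(\varrho_t^2).$$
This gives the last line of (10) with a quadratic form in $u_t$. The value of that form at the stationary covariance is $\mathcal V_x(R_\kappa)/(1-\kappa)$. Steps 2–4 now apply unchanged.

For the full batch, (18) is a second-order autoregression in each eigendirection of $K$, driven by uncorrelated noises. Its stationary covariance is
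$$R_\kappa=\frac\lambda{2(1-\kappa)}K\Big(I-\frac{\lambda K}{2(1+\kappa)}\Big)^{-1}.$$
Substituting this into (6) gives the stated gradient field. ∎
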